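# Reusing Public Evidence Under Change: Optimal Selection Costs for Every Claim Family

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that publishes its evidence allows later claims to be chosen with that evidence in view. Two safe responses are familiar: certify every possible claim in advance, or collect a separate sample for each claim. We determine the optimal response for every bounded family of mean claims. With $T$ successively selected claims and failure probability $\alpha$ per claim, the best achievable error equals, up to universal constants, the error for the hardest $\alpha^{-T}$ claims fixed in advance. It is given by the Rademacher complexity of subfamilies of that size. The lower bound covers all randomized and sequential auditors. The matching auditor keeps one audit and adds a small correction sample for each claim. It can beat both familiar responses by polynomial factors. The same formula gives the optimal lifetime guarantee at failure probabilities below $1/T$, and it extends to unlimited claims with bounded total change.

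## 1 Introduction

An auditor evaluates a deployed classifier and publishes the inspected records, so that anyone can repeat the calculation. The developer studies those records and submits a revised classifier. The auditor evaluates it, publishes any further records, and the cycle continues. How many observations must be collected if every evaluation is to be accurate? A reusable holdout does not help, because its protection comes from keeping the records secret.

Li and Chen (2026) formulate a validity contract for systems that reuse evidence. They show that accumulated evidence cannot be passed to a data-selected prior at no cost, refuting a changing-prior bound of Chugg et al. (2023). Their remedy gives each confidence event an *owner*, which fixes its experiment and its failure allocation. This contract specifies which reuse is permitted. It does not determine how much evidence is necessary, or whether a procedure outside the contract could do much better. In some of their experiments, reuse costs more than starting again.

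We answer both questions for means of bounded functions under independent sampling. The answer has three parts. **Publication has an exact price**: $T$ selected claims cost as much as exponentially many registered claims from the same family. **Ownership can attain that price**: an optimal auditor needs two initial confidence events and one more per claim. **Cost follows the amount of change**: many small revisions cost no more than a few large ones with the same total size.

Section 2 states the characterization and proves the impossibility half. Section 3 constructs the matching auditor. Section 4 treats lifetime guarantees, and Section 5 identifies the earlier ideas used.

## 2 Public evidence does not provide a free selected claim

### 2.1 The contract under examination

Let $F$ be a family of real functions on a space $\mathcal X$. A claim $f\in F$ asks for the mean $Pf$ under an unknown law $P$. Adding a known constant to $f$ does not change this task, so we shift each $f$ to satisfy $\sup f=-\inf f$. Put $b=\sup_{f\in F}\|f\|_\infty$ and assume $0<b<\infty$. We assume the usual measurability conditions, which hold if $\mathcal X$ is countable or the shifted family is pointwise separable.

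An **auditor** may take at most $n$ independent draws from $P$ in total, and may take some before the first round. In round $t=1,\dots,T$:

1. A **selector**, who has seen all earlier observations and answers, announces $f_t\in F$.
2. The auditor takes further draws, deciding sequentially and possibly at random when to stop.
3. The auditor announces an estimate $a_t$.

Guarantees must hold for every pair of a law and a selector. The selector may therefore depend on $P$, as is standard in adaptive data analysis.

Let $\mathcal E_{\rm each}(F;n,T,\alpha)$ be the infimum of those $\varepsilon$ for which some auditor always ensures
$$\Pr\{|a_t-Pf_t|>\varepsilon\}\le\alpha\qquad\text{for each }t.$$
Define $\mathcal E_{\rm life}(F;n,T,\delta)$ in the same way, with the requirement $\Pr\{\exists t:|a_t-Pf_t|>\varepsilon\}\le\delta$. Suppressing the other arguments,
$$\mathcal E_{\rm each}(\delta)\le\mathcal E_{\rm life}(\delta)\le\mathcal E_{\rm each}(\delta/T).\tag{1}$$

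Throughout, $\xi_1,\xi_2,\dots$ are independent uniform signs. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants.

### 2.2 The optimal selection cost

Define the Rademacher complexity of bounded-size subfamilies,
$$\rho_n(k)=\sup_{x_1,\dots,x_n}\ \sup_{G\subseteq F,\ |G|\le\lceil e^k\rceil}\ \frac1n\,\mathbb E\max_{f\in G}\Big|\sum_{i=1}^n\xi_if(x_i)\Big|.$$
The ordinary worst-case Rademacher complexity is $\rho_n(\infty)$. Write $\lambda=\log(1/\alpha)$ and $k=T\lambda$, and put
$$\Gamma(n,T,\alpha)=\rho_n(k)+b\min\{1,\sqrt{\lambda/n}\}.$$

**Theorem 1 (Optimal reuse of public evidence).** *For every family $F$, all $n,T\ge1$ and $0<\alpha\le1/20$,*
$$\mathcal E_{\rm each}(F;n,T,\alpha)\asymp\Gamma(n,T,\alpha).$$
*If $0<\delta\le\min\{1/20,1/T\}$, then also $\mathcal E_{\rm life}(F;n,T,\delta)\asymp\Gamma(n,T,\delta)$.*

Sections 2.3 and 3 prove the first statement. The second then follows from (1), because $\delta/T\ge\delta^2$ and squaring the failure probability changes $\Gamma$ by only a constant factor (Lemma 9).

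For a finite family $G$ fixed in advance, let $\mathcal E_{\rm fix}(G;n,\alpha)$ be the optimal error for estimating all its means simultaneously with probability $1-\alpha$.

**Corollary 2 (Selected claims versus registered claims).** *For $0<\alpha\le1/20$,*
$$\mathcal E_{\rm each}(F;n,T,\alpha)\asymp\sup_{G\subseteq F,\ |G|\le\lceil\alpha^{-T}\rceil}\mathcal E_{\rm fix}(G;n,\alpha).$$

*Proof.* Let $\Gamma_G$ be $\rho_n(\infty)+b\min\{1,\sqrt{\lambda/n}\}$, computed for $G$. Empirical means give $\mathcal E_{\rm fix}(G)\le C\Gamma_G$ by (F5) in Appendix A. A simultaneous estimator can answer any number of selected claims from $G$. Theorem 1, applied to $G$ with a large horizon, therefore gives $\mathcal E_{\rm fix}(G)\ge c\Gamma_G$. Take the supremum over $G$. ∎

The table gives orders of error for constant $\alpha$ and $T\le n$.

| Claim family | Certify all claims in advance | Separate sample per claim | Optimal |
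|---|---|---|---|
| All $[-1,1]$-valued functions on an infinite set | $1$ | $\sqrt{T/n}$ | $\sqrt{T/n}$ |
| Indicators of VC dimension $d$, $2\le d\le n$ | $\sqrt{d/n}$ | $\sqrt{T/n}$ | $\sqrt{\min(T,d)/n}$ |
| 1-Lipschitz functions on $[0,1]^d$, fixed $d\ge3$ | $n^{-1/d}$ | $\sqrt{T/n}$ | $T^{1/2-1/d}/\sqrt n$ |

The upper estimates for $\rho_n(k)$ follow from Dudley's integral, with the entropy capped at $\log|G|$. The lower estimates come from repeating the points of a shattered set. In the last row, one shatters about $k$ grid points at height of order $k^{-1/d}$. For $T=n^\gamma$ with $0<\gamma<1$, this row improves polynomially on both familiar methods.

### 2.3 A concealed attack and the general impossibility

The selector will usually submit a harmless *decoy*. In one round it may submit an *attack*, a claim whose mean differs from what the old evidence suggests. The two have the same distribution given the past. The auditor must therefore spend fresh observations on the decoys too.

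**A two-point bound.** Choose $f,x,x'$ with $f(x)-f(x')\ge b$, and let $\eta=\min\{1/2,\sqrt{\lambda/(10n)}\}$. Consider the two laws on $\{x,x'\}$ that give $x$ mass $(1\pm\eta)/2$. Their means differ by at least $\eta b$. The KL divergence of $n$ draws is at most $3n\eta^2\le0.3\lambda$. By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\alpha^{0.3}/2>2\alpha$. Thus $\mathcal E_{\rm each}\ge\eta b/2$.

Since $\rho_n(k)\le b$, this proves the lower bound unless
$$\rho:=\rho_n(k)\ge512\,b\sqrt{\lambda/n}.\tag{2}$$
Assume (2) from now on.

**The population.** Choose $x_1,\dots,x_n$ and $G$ attaining at least half the supremum that defines $\rho$. Fix any $x_0$. For $U\subseteq[n]$, put
$$v_f(i)=\frac{f(x_i)-f(x_0)}2,\qquad M(U)=\mathbb E\max_{f\in G}\Big|\sum_{i\in U}\xi_iv_f(i)\Big|,\qquad M=M([n]).$$
Then $|v_f(i)|\le b$, and $M(U)$ is increasing in $U$. Moreover,
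$$M\ge\tfrac12\big(n\rho/2-b\sqrt n\big)\ge n\rho/8\ge64\,b\sqrt{n\lambda}.\tag{3}$$

Let $D=200n$ and draw $\sigma$ uniformly from $\{-1,1\}^n$. To sample from $P_\sigma$, draw an index $I$ uniformly from $[D]$. Output $x_I$ if $I\le n$ and $\sigma_I=1$, and output $x_0$ otherwise. Then
$$P_\sigma f=f(x_0)+\frac1D\sum_{i=1}^n(1+\sigma_i)v_f(i).\tag{4}$$
We may assume that the selector sees the indices. Knowing $\sigma$, it can attach to each published observation an index drawn from its conditional law, and this reproduces the joint distribution.

The *history* before a round includes the indices drawn, the signs at those indices, the auditor's random seed and the selector's earlier coins. Let $U\subseteq[n]$ be the set of indices not yet drawn. Call the history *good* if $M(U)\ge M/2$.

In each round, the history is good with probability at least $0.99$. Indeed, $U$ contains the set $U_*$ missed by the first $n$ indices of the stream. Every $i$ lies in $U_*$ with the same probability, which is at least $199/200$. Jensen's inequality gives $\mathbb EM(U_*)\ge(199/200)M$. Now apply Markov's inequality to $M-M(U_*)\ge0$.

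**The claims.** Given $\zeta\in\{-1,1\}^U$, the selector chooses $(f,s)\in G\times\{-1,1\}$ to maximize $s\sum_{i\in U}\zeta_iv_f(i)$, breaking ties by a fixed rule. It announces $f$.

- For a **decoy**, $\zeta$ is uniform and independent of everything else.
- For an **attack**, each $\zeta_i$ independently equals $\sigma_i$ with probability $3/4$.

If all earlier claims were decoys, then $\sigma_U$ is uniform given the history. Hence $\zeta$ is uniform in both cases.

**Lemma 3 (A cheap round admits an error).** *Put $\varepsilon=M/(32D)$ and $m=\lfloor20n/T\rfloor$. Condition on a good history under which $\sigma_U$ is uniform. Let $e_0$ and $e_1$ be the probabilities of an error larger than $\varepsilon$ under a decoy and under an attack. Let $r$ be the probability, under a decoy, that the auditor takes more than $m$ draws in this round. Then*
$$5(e_0+r)+\frac{e_1}{4\alpha}\ge1.$$

*Proof.* Suppose $e_0+r\le1/5$. We show that $e_1\ge4\alpha$. Write $\Pr_0$ and $\Pr_1$ for the decoy and attack laws, and set
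$$Z=s\sum_{i\in U}\sigma_iv_f(i).$$
By (4), $s(P_\sigma f-y)=Z/D$ for a number $y$ determined by $f$ and the history. Let $B$ be the event that the auditor takes at most $m$ draws and its answer $a$ satisfies $s(a-y)\le M/(16D)$.

*The event is likely under a decoy.* Hoeffding's inequality and (3) give
$$\Pr_0\{Z>M/32\}\le e^{-M^2/(2048b^2n)}\le\alpha^2.$$
Therefore $\Pr_0(B)\ge4/5-\alpha^2\ge3/4$.

*The event produces an error under an attack.* The maximum $W=s\sum_{i\in U}\zeta_iv_f(i)$ has mean $M(U)\ge M/2$. Changing one $\zeta_i$ changes $W$ by at most $2b$. McDiarmid's inequality gives $W\ge3M/8$ except with probability $\alpha^2$.

Given $\zeta$, the variable $Z$ is a sum of independent terms with total mean $W/2$. Hoeffding's inequality gives $Z\ge W/2-M/16$ except with probability $\alpha^2$. Thus $Z\ge M/8$ except with probability $2\alpha^2\le\alpha$. On $B\cap\{Z\ge M/8\}$, the error is at least $M/(16D)>\varepsilon$. Hence
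$$e_1\ge\Pr_1(B)-\alpha.\tag{5}$$

*The two cases are hard to distinguish.* Let $J\subseteq U$ contain the unseen indices that occur among the next $m$ draws of the stream, whether or not the auditor takes them. The event $B$ is determined by $(f,s)$, those $m$ indices and $\sigma_J$. The pair $(f,s)$ and the indices have the same joint law in both cases.

Let $\mu$ be the law of $\zeta$ given $(f,s)$. Let $\mu_J$ be its marginal on $J$, with density $g$ relative to the uniform law $\mathsf U$. Under a decoy, $\sigma_J$ has law $\mathsf U$. Under an attack it has law $\mathsf N\mu_J$, where $\mathsf N$ flips each sign independently with probability $1/4$. Reverse hypercontractivity (F4) and Jensen's inequality give
$$\mathrm{KL}(\mathsf U\|\mathsf N\mu_J)=-\mathbb E_{\mathsf U}\log\mathsf Ng\le-\tfrac43\log\mathbb E_{\mu_J}g^{-1/4}\le\tfrac13\mathrm{KL}(\mu_J\|\mathsf U).$$

Put $\kappa_i=\log2-H_\mu(\zeta_i\mid\zeta_j,\ j<i)\ge0$, where $H_\mu$ is entropy under $\mu$. The chain rule and the fact that conditioning reduces entropy give
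$$\mathrm{KL}(\mu_J\|\mathsf U)\le\sum_{i\in J}\kappa_i,\qquad\mathrm{KL}(\mu\|\mathsf U)=\sum_{i\in U}\kappa_i.$$
Each $i$ belongs to $J$ with probability at most $m/D\le1/(10T)$, independently of $(f,s)$. The average of $\mathrm{KL}(\mu\|\mathsf U)$ is the entropy of $(f,s)$, which is at most $\log(2|G|)\le2k$. The divergence between the decoy and attack laws of the variables determining $B$ is therefore at most
$$\frac13\cdot\frac1{10T}\cdot2k=\frac\lambda{15}.$$

Data processing yields $\frac34\log(1/\Pr_1(B))\le\lambda/15+\log2$. Since $\alpha\le1/20$,
$$\Pr_1(B)\ge2^{-4/3}\alpha^{4/45}\ge5\alpha.$$
Together with (5), this gives $e_1\ge4\alpha$. ∎

**Proof of the lower bound in Theorem 1.** Suppose an auditor achieves error $\varepsilon=M/(32D)$ with failure probability $\alpha$ per claim. Run it against decoys only. At most $T/20$ rounds can take more than $m$ draws. Some fixed round $t$ therefore satisfies $\mathbb Er\le1/20$.

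Validity against this selector gives $\mathbb Ee_0\le\alpha$. Validity against the selector that attacks only in round $t$ gives $\mathbb Ee_1\le\alpha$. Averaging Lemma 3 over histories gives
$$0.99\le5(\alpha+1/20)+1/4\le3/4,$$
a contradiction. By (3), $\mathcal E_{\rm each}\ge M/(32D)\ge c\rho$. Combining this with the two-point bound completes the proof. ∎

## 3 From one retained audit to an optimal guarantee

The auditor approximates each claim by one of at most $e^k$ reference claims. Retained data estimate the reference, and fresh data estimate the difference. The difficulty is that the approximation must be chosen from a sample, while $F$ need not satisfy any uniform law of large numbers.

Put $R=\Gamma(n,T,\alpha)$. We first obtain error $CR$ from $26n$ draws.

If $k\ge n$, then $\rho_n(k)=\rho_n(\infty)$, since one function per sign pattern approaches the supremum. Empirical means then suffice by (F5). For the rest of the construction, assume $k<n$.

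### 3.1 A pilot sample identifies reference claims

Let $\tau=nR/k$ and use the Huber function
$$\psi(y)=\begin{cases}y^2/(2\tau),&|y|\le\tau,\\ |y|-\tau/2,&|y|>\tau.\end{cases}$$
It is even, convex and 1-Lipschitz, and $\psi(2y)\le4\psi(y)$. Consequently
$$\psi(y+y')\le2\psi(y)+2\psi(y').$$
Also $\psi(y)\le\min\{|y|,y^2/(2\tau)\}$.

Take any $\ell\in\{n,2n\}$ points. Lemma 8 supplies a set $\mathcal N\subseteq F$ with $|\mathcal N|\le e^k$ and a map $\pi:F\to\mathcal N$. On these points, $f-\pi f$ splits into vectors $u,w$ with disjoint supports and $\|u\|_1+\sqrt k\|w\|_2\le CnR$. Here we used $\rho_{2n}(k)\le\rho_n(k)\le R$. For every $f$, it follows that
$$\frac1n\sum_{i=1}^{\ell}\psi\big((f-\pi f)(x_i)\big)\le\frac1n\Big(\|u\|_1+\frac{\|w\|_2^2}{2\tau}\Big)\le C_1R.\tag{6}$$

The next lemma transfers this approximation from the sample to the population. Write $P_n$ for the empirical law of $n$ draws.

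**Lemma 4 (Sample distances control population distances).** *With probability at least $1-\alpha/3$, simultaneously for all $f,f'\in F$,*
$$P\psi(f-f')\le4P_n\psi(f-f')+CR.\tag{7}$$

*Proof.* Let $V=\sup_{h\in F-F}\{P\psi(h)-4P_n\psi(h)\}$. For an independent empirical law $P_n'$,
$$\mathbb EV\le\mathbb E\sup_h\{P_n'\psi(h)-4P_n\psi(h)\}.$$
Fix the $2n$ points and assign the members of each pair to the two samples by independent random swaps. Choose $\mathcal N$ and $\pi$ for the combined points, before the swaps.

For $h=f-f'$, put $\tilde h=\pi f-\pi f'$. By (6), $(P_n+P_n')\psi(h-\tilde h)\le4C_1R$. Therefore
$$P_n'\psi(h)\le2P_n'\psi(\tilde h)+8C_1R,\qquad 2P_n\psi(\tilde h)\le4P_n\psi(h)+16C_1R.$$
Combining these inequalities gives
$$P_n'\psi(h)-4P_n\psi(h)\le2(P_n'-P_n)\psi(\tilde h)+24C_1R.$$

The expectation over swaps of $\max_{\tilde h\in\mathcal N-\mathcal N}(P_n'-P_n)\psi(\tilde h)$ is at most a sum of two Rademacher averages on $n$ points. By contraction (F3) and $|\mathcal N|\le e^k$, each average is at most $2\rho_n(k)$. Hence $\mathbb EV\le(8+24C_1)R$.

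Changing one observation changes $V$ by at most $8b/n$. McDiarmid's inequality gives $V\le\mathbb EV+8b\sqrt{\lambda/n}$ except with probability $\alpha/3$. Since $\lambda\le k<n$, the added term is at most $8R$. ∎

### 3.2 Three kinds of owner suffice

**Algorithm 1 (Retained audit with fresh corrections).**

1. Draw a pilot of $n$ observations. Choose $\mathcal N$ and $\pi$ satisfying (6) on it.
2. Draw $n$ further observations, with empirical law $\widehat P$. Retain $\widehat Pg$ for each $g\in\mathcal N$.
3. When $f_t$ arrives, put $h_t=f_t-\pi f_t$. Draw $\lceil8\log(3/\alpha)\rceil$ blocks of $\lceil n/k\rceil$ fresh observations.
4. Let $\widehat h_t$ be a median of the block means of $h_t$. Answer $a_t=\widehat P(\pi f_t)+\widehat h_t$.

**Proof of the upper bound in Theorem 1.** The pilot event is (7). Together with (6), it gives $P\psi(h_t)\le CR$ however $f_t$ was selected.

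The reference event is
$$\max_{g\in\mathcal N}|\widehat Pg-Pg|\le2R.\tag{8}$$
Conditionally on the pilot, it fails with probability at most $\alpha/3$ by (F5).

Now condition on the past and on $f_t$. Write $\Psi=P\psi(h_t)$, and split $h_t$ according to whether $|h_t|\le\tau$. The small part has second moment at most $2\tau\Psi$. The large part has first absolute moment at most $2\Psi$. The expected absolute error of one block mean is therefore at most
$$\sqrt{2\tau\Psi k/n}+4\Psi=\sqrt{2R\Psi}+4\Psi\le R+5\Psi.$$
Each block is within four times this bound with probability at least $3/4$. Hoeffding's inequality for the number of bad blocks shows that the correction event
$$|\widehat h_t-Ph_t|\le4R+20P\psi(h_t)\tag{9}$$
fails with conditional probability at most $\alpha/3$.

On (7), (8) and (9), we have $|a_t-Pf_t|\le CR$. The algorithm takes at most $2n+T\cdot12\lambda\cdot2n/k=26n$ draws.

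For a budget of $n\ge26$, run it with $\lfloor n/26\rfloor$ in place of $n$. Lemma 9 bounds the resulting change in $\Gamma$ by a constant. For $n<26$, answering zero has error at most $b\le C\Gamma$. ∎

Each of these events is fixed before its observations are drawn and has a conditional failure bound. Taking $\alpha=\delta/T$, their allocations sum to $(T+2)\alpha/3\le\delta$. The auditor thus obeys the funding rule of Li and Chen (2026). Each answer follows from three constraints that are linear in $P$, one from each event.

## 4 Lifetime consequences of optimal reuse

### 4.1 Cost follows the amount of change

A system may revise its claim very often while changing it only slightly each time. The number of revisions is then the wrong measure of cost.

**Theorem 5 (Bounded total change).** *Suppose that, before shifting, $F$ is convex and $F=-F$. Let $L\ge2$ be an integer and $0<\delta\le1/20$. Allow any number of rounds, starting from $f_0=0$. Require the selector to announce with each $f_t\in F$ a number $\eta_t\ge0$ such that*
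$$f_t-f_{t-1}\in\eta_tF,\qquad\sum_t\eta_t\le L.$$
*The optimal lifetime error lies between $c\,\Gamma(n,L,\delta)$ and $C\,\Gamma(n,L,\delta/L)$. These bounds agree up to constants when $\delta\le1/L$.*

The proof runs Algorithm 1 on differences at each dyadic scale of change. Appendix B gives the details for this section.

### 4.2 Equal spending is optimal for some families only

At a fixed lifetime level, (1) places the optimum between $c\,\Gamma(n,T,\delta)$ and $C\,\Gamma(n,T,\delta/T)$. By Lemma 9, these differ by a factor $O(\sqrt{\log(2T)})$. The next two results show that the choice between them depends on the family.

Let $F^{(T)}$ consist of the claims $(x^1,\dots,x^T)\mapsto f(x^j)$ on $\mathcal X^T$, for $f\in F$ and $j\le T$.

**Proposition 6 (Independent copies require equal spending).** *For every $F$, $T\ge2$ and $0<\delta\le1/20$,*
$$\mathcal E_{\rm life}(F^{(T)};n,T,\delta)\asymp\Gamma(n,T,\delta/T),$$
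*where $\Gamma$ is computed for $F$.*

In particular, unrestricted $[-1,1]$-valued claims on an infinite set require $\Theta(T\log(T/\delta)/\varepsilon^2)$ draws for small $\varepsilon$.

**Proposition 7 (Correcting the retained estimate can save allocation).** *Let $T\ge16$ and $0<\varepsilon<1$. Let $F$ contain all $[-1,1]$-valued functions on $\lceil T\log T\rceil$ points. Lifetime error $4\varepsilon$ at $\delta=1/20$ is achievable with $O(T\log\log T/\varepsilon^2)$ draws.*

For this family and small $\varepsilon$, Theorem 1 shows that giving every claim failure probability $\delta/T$ requires order $T\log T/\varepsilon^2$ draws. The lifetime formula in Theorem 1 cannot be extended simply by replacing $\delta$ with $\delta/T$.

## 5 Related work: secrecy, selection and approximation

**Secret evidence.** With a hidden sample, order $\sqrt T$ observations suffice for unrestricted queries at constant accuracy, up to logarithms (Dwork et al., 2015; Bassily et al., 2016). Fingerprinting gives matching lower bounds (Hardt and Ullman, 2014; Steinke and Ullman, 2015). Wang et al. (2016) develop a Gaussian minimax theory. Cohen et al. (2026) show that deterministic mechanisms can be made to fail after $\widetilde O(n)$ queries. Our model exposes the sample, permits new draws between claims, and treats each claim family separately. We know of no earlier characterization of its optimal error.

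**Visible state and known selectors.** White-box streaming exposes an algorithm's internal state and studies its memory requirements (Ajtai et al., 2022). Ngo and Kim (2026) study public certificates for the results of an adaptive analysis. Elder (2016) and Nissim et al. (2023) remove the selector's knowledge of the population, and Gastpar et al. (2024) estimate the risk of a known learning rule. Our lower bound does not cover these last three settings.

**Reference estimates and corrections.** Building an empirical cover on one sample and evaluating it on another goes back at least to Buescher and Kumar (1996). Estimating a reference plus a residual is the control-variate idea, which also underlies prediction-powered inference (Angelopoulos et al., 2023) and Recursive PAC-Bayes (Wu et al., 2024). Median-of-means estimation is standard (Lugosi and Mendelson, 2019). The dyadic construction for Theorem 5 follows multilevel and difference estimators (Heinrich, 2001; Woodruff and Zhou, 2021). Proposition 7 uses mistake-driven updates in the manner of Hardt and Rothblum (2010).

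**Converse arguments.** Random-sign populations are standard in learning lower bounds. Liu et al. (2020) develop reverse hypercontractivity as a tool for information-theoretic converses. The contribution here is to match the concealed attack and the reference construction at the same subfamily size, for every bounded family.

## 6 Discussion

### 6.1 Three consequences for adaptive systems

**Selection cost depends on both the family and the horizon.** Only subfamilies of size $\lceil\alpha^{-T}\rceil$ affect the optimal error. Complexity that first appears in larger subfamilies is irrelevant at that horizon.

**A fixed sampling schedule is sufficient.** In the regimes of Theorem 1, sequential stopping and reuse of earlier correction samples can improve Algorithm 1 by only a constant factor.

**An auditor pays even when no attack occurs.** The lower bound measures expenditure on decoys. Their distribution is identical to that of the attack, so the auditor must check them as well.

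### 6.2 Scope and limitations

The results concern independent draws from a fixed law, with worst-case error over that law. They do not cover revoked observations or a choice of which subjects to inspect. Algorithm 1 may store exponentially many reference claims, and no computational efficiency is claimed. For a general family and $\delta>1/T$, we determine the lifetime error only within $O(\sqrt{\log T})$. An exact formula in that regime remains open.

## A Cited inequalities and reference families

### A.1 Published tools

**(F1) Sudakov minoration for signs** (Talagrand, 1993; see Latała, 2014, for this form). Let $p\ge2$, and let $V\subset\mathbb R^\ell$ be finite with $|V|\ge e^p$. If $\|\langle v-v',\xi\rangle\|_{L_p}\ge a$ for all distinct $v,v'\in V$, then $\mathbb E\max_{v\in V}\langle v,\xi\rangle\ge ca$.

**(F2) Moments of sign sums** (Hitczenko, 1993). For $p\ge2$ and $h\in\mathbb R^\ell$, write $h=u+w$, where $u$ retains the $\lfloor p\rfloor$ coordinates of largest magnitude. Then $\|u\|_1+\sqrt p\,\|w\|_2\le C\|\langle h,\xi\rangle\|_{L_p}$.

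**(F3) Contraction** (Ledoux and Talagrand, 1991, Chapter 4). For finite $V$ and a 1-Lipschitz function $\psi$ with $\psi(0)=0$,
$$\mathbb E\max_{v\in V}\sum_i\xi_i\psi(v_i)\le\mathbb E\max_{v\in V}\sum_i\xi_iv_i.$$

**(F4) Reverse hypercontractivity** (Borell, 1982; Mossel et al., 2006). For nonnegative $g$ on the uniform discrete cube and the noise operator $\mathsf N$ with correlation $1/2$,
$$\exp(\mathbb E\log\mathsf Ng)\ge(\mathbb Eg^{3/4})^{4/3}.$$

**(F5) Symmetrization and McDiarmid's inequality.** If a family $G$ is bounded by $b$ and has worst-case Rademacher complexity $\rho$ at sample size $n$, then with probability at least $1-\beta$,
$$\sup_{g\in G}|P_ng-Pg|\le2\rho+b\sqrt{2\log(1/\beta)/n}.$$
The left side is also always at most $2b$.

### A.2 Approximation and scaling

By Jensen's inequality, $\ell\rho_\ell(k)$ is nondecreasing in $\ell$. Splitting the sum gives $\rho_{2n}(k)\le\rho_n(k)$.

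**Lemma 8 (Reference families).** *Let $k\ge2$ and fix $x_1,\dots,x_\ell$. There are $\mathcal N\subseteq F$ with $|\mathcal N|\le e^k$ and a map $\pi:F\to\mathcal N$ such that every vector $((f-\pi f)(x_i))_{i\le\ell}$ equals $u+w$, with disjoint supports and*
$$\|u\|_1+\sqrt k\,\|w\|_2\le C\ell\rho_\ell(k).$$

*Proof.* Use the pseudometric $\|\sum_i\xi_i(f-g)(x_i)\|_{L_k}$. By (F1), no $\lceil e^k\rceil$ members of $F$ are pairwise farther apart than a sufficiently large constant times $\ell\rho_\ell(k)$. A maximal separated set thus has at most $e^k$ members and covers $F$ at that radius. Apply (F2). ∎

**Lemma 9 (Scaling).** *For $A\ge1$, $k\ge2$ and $1\le n'\le n$,*
$$\rho_{n'}(Ak)\le C\sqrt{An/n'}\,\rho_n(k).$$
*Consequently, if $T'\le AT$ and $\log(1/\alpha')\le A'\log(1/\alpha)$, with $A'\ge1$ and $\alpha\le1/20$, then*
$$\Gamma(n',T',\alpha')\le C\sqrt{AA'n/n'}\,\Gamma(n,T,\alpha).$$

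*Proof.* Fix $n'$ points and a subfamily $G$ with $|G|\le\lceil e^{Ak}\rceil$. Decompose its members as $\pi f+u+w$ by Lemma 8. The three contributions to the expected maximum are at most
$$n'\rho_{n'}(k),\qquad\max\|u\|_1,\qquad\sqrt{2\log(2|G|)}\,\max\|w\|_2.$$
Thus $\rho_{n'}(Ak)\le C\sqrt A\,\rho_{n'}(k)$.

Next repeat each of $n'$ points $q=\lfloor n/n'\rfloor$ times. A sum of $q$ signs is symmetric and has expected magnitude at least $\sqrt{q/2}$. Averaging over these magnitudes and applying Jensen's inequality gives $n\rho_n(k)\ge\sqrt{q/2}\,n'\rho_{n'}(k)$. Hence $\rho_{n'}(k)\le2\sqrt{n/n'}\,\rho_n(k)$. The second term of $\Gamma$ scales directly. ∎

## B Lifetime derivations

### B.1 Proof of Theorem 5

Taking every $\eta_t=2$ permits $\lfloor L/2\rfloor$ arbitrary claims. Theorem 1 and Lemma 9 give the lower bound.

For the upper bound, put $R=\Gamma(n,L,\delta/L)$. Assume $n\ge11$, since otherwise $b\le CR$. Let $S_t=\sum_{u\le t}\eta_u$ and $J=\lceil\frac12\log_2n\rceil$. For $0\le j\le J$, let $g_t^j$ be the earliest claim $f_u$, with $0\le u\le t$, such that $\lfloor2^jS_u\rfloor=\lfloor2^jS_t\rfloor$. Convexity and symmetry give
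$$f_t=g_t^0+\sum_{j=1}^J(g_t^j-g_t^{j-1})+(f_t-g_t^J),$$
$$g_t^0\in F,\qquad g_t^j-g_t^{j-1}\in2^{1-j}F,\qquad f_t-g_t^J\in2^{-J}F.$$
The term at level $j$ starts at zero and changes at most $T_j=2^jL$ times.

At level $j$, run a separate auditor from Theorem 1 on the rescaled term, submitting a claim whenever that term changes. Give it horizon $T_j$ and parameters
$$n_j=\lfloor n2^{-j/2}/4\rfloor\ge1,\qquad\alpha_j=\frac{\delta}{2\cdot4^jL}.$$
The other levels can be regarded as part of its selector. We have $\sum_jn_j\le n$ and $\sum_jT_j\alpha_j\le\delta$. Also $\log(1/\alpha_j)\le(j+2)\log(L/\delta)$.

With probability at least $1-\delta$, all these answers are accurate. By Lemma 9, level $j$ then contributes error at most
$$C2^{-j}\sqrt{2^j(j+2)2^{j/2}}\,R=C2^{-j/4}\sqrt{j+2}\,R.$$
These bounds sum to $O(R)$. Estimate the remainder by its midrange, with error at most $2^{-J}b\le b/\sqrt n\le R$. ∎

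### B.2 Proof of Proposition 6

**Upper bound.** Partition a subfamily of $F^{(T)}$ by coordinate. Each of the $T$ normalized maxima has mean at most $\rho_n(k)$, and is sub-Gaussian about its mean with variance proxy $b^2/n$. The subfamily complexity of $F^{(T)}$ is therefore at most $\rho_n(k)+Cb\min\{1,\sqrt{\log T/n}\}$. Apply Theorem 1 and (1).

**The scalar term.** Take $f,x,x'$ with $f(x)-f(x')\ge b$. The $T$ coordinate copies of $f$ can realize all patterns of these two values on $\min\{n,\lfloor\log_2T\rfloor\}$ points. Repeating the points gives a $T$-member subfamily with complexity at least $cb\min\{1,\sqrt{\log T/n}\}$. Theorem 1 and (1) now yield
$$\mathcal E_{\rm life}\ge cb\min\{1,\sqrt{\log(T/\delta)/n}\}.$$

**The complexity term.** Set $\alpha=2\delta/T\le1/20$. If (2) fails, the scalar bound and Lemma 9 finish the proof. Otherwise use the construction of Section 2.3 independently in each coordinate, with signs $\sigma^1,\dots,\sigma^T$. In round $t$, use coordinate $t$ and toss a fair coin between a decoy and an attack.

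Add $\sigma^1,\dots,\sigma^{t-1}$ to the history before round $t$. The unseen signs of $\sigma^t$ remain uniform. The other coordinates of future draws are conditionally independent of coordinate $t$, so they can be treated as auditor randomness. Lemma 3 therefore applies, with quantities $e_{0,t},e_{1,t},r_t$.

Suppose an auditor achieves lifetime error $M/(32D)$. Let $A_t$ be the event of no error before round $t$, which is determined by the history. The budget gives $\sum_t\mathbb Er_t\le T/10$. Decomposing according to the first error gives
$$\sum_t\mathbb E\big[\mathbf 1_{A_t}(e_{0,t}+e_{1,t})\big]\le2\delta.$$
In each round, the history is good and $A_t$ holds with probability at least $0.94$. Since $5\le1/(4\alpha)$, summing Lemma 3 over these events gives
$$0.94T\le\frac T2+\frac{2\delta}{4\alpha}=\frac{3T}4,$$
a contradiction. Hence $\mathcal E_{\rm life}\ge c\rho_n(T\log(T/(2\delta)))$. Lemma 9 completes the proof. ∎

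### B.3 Proof of Proposition 7

Put $d=\lceil T\log T\rceil$, $K=\lfloor100d/T\rfloor$ and $\beta=1/(100(K+1))$. Maintain a vector $Q\in\mathbb R^d$, initially the empirical law of $\lceil T/\varepsilon^2\rceil$ draws. Write $Qf$ for the inner product. Handle each claim $f$ as follows.

1. Compute a fresh *screening* mean, accurate to $\varepsilon$ except with probability $\beta$. If it is within $3\varepsilon$ of $Qf$, answer $Qf$.
2. Otherwise compute a fresh *confirmation* mean $a$, accurate to $\varepsilon/2$ except with probability $1/(100T)$, and answer $a$.
3. If this confirmation has $|a-Qf|>3\varepsilon/2$, replace $Q$ by $Q+\operatorname{sign}(a-Qf)\,\varepsilon f/d$.

Each of the following fails with probability at most $1/100$:

- initially $\|Q-P\|_2^2\le100\varepsilon^2/T$;
- all confirmations are accurate;
- at most $100\beta T$ screens are inaccurate;
- the screen is accurate in each of the first $K+1$ rounds with $|Qf-Pf|>4\varepsilon$.

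Assume all four hold. Every update has the correct sign and $|Qf-Pf|>\varepsilon$. Since $\|f\|_2^2\le d$, it reduces $\|Q-P\|_2^2$ by at least $\varepsilon^2/d$. There are therefore at most $K$ updates.

Each round covered by the fourth event triggers a confirmation and an update. Hence there are at most $K$ rounds with $|Qf-Pf|>4\varepsilon$, and none is answered by $Qf$. All answers are within $4\varepsilon$.

A confirmation that follows an accurate screen has $|Qf-Pf|>2\varepsilon$ and causes an update. The number of confirmations is thus at most $K+100\beta T=O(\log T+T/\log T)$. Each costs $O(\log T/\varepsilon^2)$ draws, and each screen costs $O(\log\log T/\varepsilon^2)$. The total is $O(T\log\log T/\varepsilon^2)$. Stopping at this budget affects only outcomes already counted as failures, whose total probability is at most $4/100$. ∎
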